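# Cluster Structure Determines the Rademacher Complexity of Smooth Functions on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lever (2010) bounded the Rademacher complexity of a linear class by the cluster structure of its domain. We strengthen this bound under the same hypotheses and prove a converse. For every weighted graph and every sample, the best clustering in the resistance metric determines, up to a universal constant, the global and local Rademacher complexities of bounded smooth functions. The original bound and the spectral bounds can be too large by a factor of order $m^{1/4}$ on $m$ points. The characterization extends to graph $p$-seminorms and, within the square root of a logarithm, to total variation.

## 1 INTRODUCTION

We ask how much of the richness of a function class is explained by clustering in the data. The main theorem of (Lever, 2010) shows that a good $k$-means clustering, in the metric dual to the regularizer, forces the Rademacher complexity to be small. It leaves open whether the complexity can be small for other reasons. For general kernels it can, and we give a stronger bound, based on soft clusterings, which is nearly tight in Hilbert space. Our main result, Theorem 3.5, is that for a graph Laplacian it cannot. Once cluster sizes are taken into account, an ordinary clustering, found in polynomial time, always gives the right answer up to a universal constant.

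The main alternative to cluster bounds is spectral. Eigenvalue estimates for kernel classes (Mendelson, 2002; Bartlett et al., 2005) have counterparts in transduction (El-Yaniv and Pechyony, 2009; Tolstikhin et al., 2014; Yang, 2026). Intersections of two ellipsoids are treated in (Tulabandhula and Rudin, 2014). Rakhlin and Sridharan (2016) use an ellipsoidal relaxation for graph labeling and ask for tighter bounds. Replacing a pointwise bound on hypotheses by a mean square bound can cost a polynomial factor, as we show by example. Our estimate keeps both constraints. Since it is two-sided, no other bound for these classes can improve on it by more than a constant on any graph.

We then treat random samples, $p$-seminorms and binary classifiers of bounded cut, and draw consequences for risk analysis. For general kernels and for cuts a gap of the square root of a logarithm remains. We have not optimized constants.

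## 2 PRELIMINARIES

Hypotheses are linear functions $h(x)=\langle h,x\rangle$ on a subset $\mathcal X$ of a vector space. We take $\mathcal X$ convex, which does not change $\sup_{\mathcal X}|h|$. Let $F\ge0$ be $\kappa$-strongly convex with respect to a norm $\|\cdot\|$ on hypotheses. The dual norm gives the *implied metric* $d(x,x'):=\|x-x'\|_*$. For a sample $\mathcal S=(x_1,\dots,x_m)$, possibly with repetitions, and independent uniform signs $\sigma_i$, put

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal K):=\frac1m\mathbb E\sup_{h\in\mathcal K}\sum_i\sigma_ih(x_i),\qquad \mathcal R_m(\mathcal K):=\mathbb E_{\mathcal S}\widehat{\mathcal R}_{\mathcal S}(\mathcal K),\qquad \|h\|_{\mathcal S}^2:=\sum_ih(x_i)^2 .$$

For $\alpha,B,\tau>0$ we study

$$\mathcal K:=\{h: F(h)\le\alpha,\ \sup\nolimits_{\mathcal X}|h|\le B,\ \|h\|_{\mathcal S}\le\tau\},\qquad s:=\sqrt{2\alpha/\kappa}.$$

The last constraint is void when $\tau=B\sqrt m$. Smaller values of $\tau$ give local complexities. The result to be improved is the following.

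**Theorem 2.1.** *(Lever, 2010, Theorem 3.2) For every partition of $\mathcal S$ into $N$ clusters, with $c(x_i)\in\mathcal X$ the center of the cluster of $x_i$,*

$$m\widehat{\mathcal R}_{\mathcal S}(\mathcal K)\le B\sqrt{mN}+s\Big(\sum_id^2(x_i,c(x_i))\Big)^{1/2}.$$

We use three known facts. First, by (Kakade et al., 2008), in the form of (Lever, 2010, Lemma 3.1 and (6)–(7)), all vectors $\xi_i$ satisfy

$$\mathbb E\sup_{F(h)\le\alpha}\Big\langle h,\sum_i\sigma_i\xi_i\Big\rangle\le s\Big(\sum_i\|\xi_i\|_*^2\Big)^{1/2}.\tag{1}$$

Second, let $\zeta_1,\dots,\zeta_n$ be linear forms in $\sigma$ of variance at most one. The Khintchine and Hoeffding inequalities give, for $t\ge2$,

$$(\mathbb E|\zeta_k|^t)^{1/t}\le\sqrt{t-1},\qquad \mathbb E\max_k|\zeta_k|\le\sqrt{2\log 2n},\qquad \mathbb E\max_k\zeta_k^2\le2+2\log2n.\tag{2}$$

Third, $\mathbb EZ(\sigma)^2\le2(\mathbb EZ(\sigma))^2$ for every seminorm $Z$ (Latała and Oleszkiewicz, 1994). Suppose that $\mathcal K$ is symmetric and that $h_\sigma\in M_\sigma\mathcal K$ for scalars $M_\sigma\ge0$. Taking $Z(\sigma)=\sup_{\mathcal K}\sum_i\sigma_ih(x_i)$ and applying Cauchy–Schwarz gives

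$$\mathbb E\sum_i\sigma_ih_\sigma(x_i)\le\sqrt{2\,\mathbb EM_\sigma^2}\;m\widehat{\mathcal R}_{\mathcal S}(\mathcal K).\tag{3}$$

The third fact also gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{m/2}$.

## 3 DETERMINING COMPLEXITY FROM DOMAIN STRUCTURE

**Definition** A *soft clustering* consists of centers $c_1,\dots,c_N\in\mathcal X$ and real matrices $U\in\mathbb R^{m\times N}$, $W\in\mathbb R^{m\times m}$. Its residuals $\xi_i$ are defined by

$$x_i=\sum_kU_{ik}c_k+\sum_jW_{ij}x_j+\xi_i.\tag{4}$$

Taking the infimum over all soft clusterings, we put

$$\Gamma:=\inf\Big\{B\sum_k\|U_{\cdot k}\|_2+\tau\|W\|_{\rm Frob}+s\Big(\sum_i\|\xi_i\|_*^2\Big)^{1/2}\Big\}.$$

For fixed centers this is a convex program. A similar one is used to select representative points in (Elhamifar et al., 2012).

### 3.1 A DUALITY OF COMPLEXITY AND SOFT CLUSTERING

The converse below uses randomized rounding in the manner of (Nemirovski et al., 1999).

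**Theorem 3.1.** *We always have $m\widehat{\mathcal R}_{\mathcal S}(\mathcal K)\le\Gamma$. If $F=\frac12\|\cdot\|^2$ on a Hilbert space, $\kappa=1$, and $\mathcal X$ is the convex hull of $n$ points, then also*

$$\Gamma\le2\sqrt{2+\log2n}\;m\widehat{\mathcal R}_{\mathcal S}(\mathcal K).$$

**Proof** By (4), every $h\in\mathcal K$ satisfies

$$\sum_i\sigma_ih(x_i)\le B\|U^\top\sigma\|_1+\tau\|W^\top\sigma\|_2+\Big\langle h,\sum_i\sigma_i\xi_i\Big\rangle .$$

Jensen's inequality and (1) give the first claim.

For the second, use the $n$ points as centers. Write the residual term as the maximum of $\sum_i\langle a_i,\xi_i\rangle$ over $a_1,\dots,a_m$ in their span with $\sum_i\|a_i\|^2\le s^2$. This set is compact and convex, so the minimax theorem lets us take the infimum over $U,W$ first. That infimum is $-\infty$ unless

$$\sum_ia_i(c_k)^2\le B^2\ \text{ for all }k,\qquad\sum_i\|a_i\|_{\mathcal S}^2\le\tau^2,\tag{5}$$

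in which case it is $\sum_ia_i(x_i)$. Hence some such family satisfies (5) and $\sum_ia_i(x_i)\ge\Gamma$. Apply (3) with $h_\sigma=\sum_i\sigma_ia_i$ and

$$M_\sigma^2=\|h_\sigma\|^2/s^2+\|h_\sigma\|_{\mathcal S}^2/\tau^2+\max_kh_\sigma(c_k)^2/B^2 .$$

By (2), $\mathbb EM_\sigma^2\le4+2\log2n$. □

#### 3.1.1 Examples

1. **The original bound.** Let $W=0$ and let $U$ be the membership matrix of clusters of sizes $m_1,\dots,m_N$. The first term is $B\sum_k\sqrt{m_k}\le B\sqrt{mN}$, so Theorem 2.1 follows. The sum $\sum_k\sqrt{m_k}$ already occurs as an intermediate quantity in Lever's proof.

2. **The spectral bound.** In Hilbert space, let $U=0$ and let $W$ project onto the top $k$ eigenvectors of the Gram matrix, whose eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$. This gives the familiar estimate $\tau\sqrt k+s(\sum_{j>k}\lambda_j)^{1/2}$.

3. **Hard clusterings.** Let $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_N\}$ partition the sample indices. Let $D(\mathcal C)$ be the sum of the squared distances from the points to their cluster centroids. Choose $J\subseteq\{1,\dots,N\}$. For $k\in J$ set $U_{ik}=1$ for $i\in\mathcal C_k$, with $c_k$ the centroid. For $k\notin J$ set $W_{ij}=1/m_k$ for $i,j\in\mathcal C_k$. All other entries are zero. This gives $\Gamma\le\Phi$, where

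$$\Phi:=\min_{\mathcal C,J}\Big\{B\sum_{k\in J}\sqrt{m_k}+\tau\sqrt{N-|J|}+s\sqrt{D(\mathcal C)}\Big\}.\tag{6}$$

Hard clusterings do not suffice in general. For $m$ distinct points in a $k$-dimensional Hilbert space and $\tau=B\sqrt m$, we have $\Gamma\le B\sqrt{km}$ for all $s$, whereas $\Phi=Bm$ for large $s$. We now show that graphs behave differently.

### 3.2 BOUNDING RADEMACHER COMPLEXITY FROM BOTH SIDES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $n\ge2$ vertices, with weights $w_e>0$ and Laplacian $L$. Identify each vertex $v$ with the basis vector $\boldsymbol e_v$, and let the sample consist of vertices. Write $\nabla_eh$ for the difference of $h$ across the edge $e$, and

$$\|h\|_L^2:=h^\top Lh=\sum_ew_e(\nabla_eh)^2 .$$

On vectors whose coordinates sum to zero, the dual norm is $\sqrt{\xi^\top L^+\xi}$. For such vectors (1) holds over $\{\|h\|_L\le s\}$ by Jensen's inequality. The squared implied metric $R_{uv}:=d^2(u,v)$ is the effective resistance. It is itself a metric (Klein and Randić, 1993), and by Rayleigh's principle it does not decrease when weights are lowered.

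For a nonzero diagonal matrix $Q\ge0$ let $G:=(L+Q)^{-1}$. This matrix is symmetric, $GQ\mathbf 1=\mathbf 1$, and the maximum principle gives $0<G_{uv}\le G_{uu}$. The key step is a localized form of the resistance identity of (Foster, 1949). Its proof uses two classical tools, Doob's transform and equilibrium measures.

**Lemma 3.2.** *If $y\ge0$ and $Gy\le\mathbf 1$ coordinatewise, then*

$$\sum_{u,v}y_uG_{uv}y_vR_{uv}\le8\sum_uy_uG_{uu}.$$

**Proof** Assume $y\ne0$. Put $I(y,y'):=\sum_{u,v}y_uG_{uv}y'_vR_{uv}$ and $\Delta(y):=\sum_uy_uG_{uu}$.

*Step 1.* The matrix $QGQ$ has row sums $Q\mathbf 1$, and $Q-QGQ=QGL$. Also $LL^+$ is the projection orthogonal to $\mathbf 1$. Therefore

$$I(Q\mathbf 1,Q\mathbf 1)=2\operatorname{tr}(QGLL^+)=2\operatorname{tr}(QG)-2.\tag{7}$$

*Step 2.* Let $z\ge0$ be nonzero with $\psi:=Gz\le\mathbf 1$, and let $\Psi=\operatorname{diag}(\psi)$. The matrix $\Psi(L+Q)\Psi$ has off-diagonal entries $-w_{uv}\psi_u\psi_v$ and row sums $\psi_uz_u$. It thus equals $\tilde L+\tilde Q$, where $\tilde L$ is the Laplacian with the smaller weights $w_{uv}\psi_u\psi_v$ and $\tilde Q=\operatorname{diag}(\psi_uz_u)$. Its inverse has entries $G_{uv}/(\psi_u\psi_v)$. Applying (7) to this pair, and then Rayleigh's principle, gives

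$$I(z,z)\le2\sum_uz_uG_{uu}/\psi_u.\tag{8}$$

*Step 3.* For nonempty $A\subseteq\mathcal V$, let $\psi_A$ be the unique minimizer of $h^\top(L+Q)h$ subject to $h=1$ on $A$. Truncation shows that $0\le\psi_A\le1$. The nonzero vector $z_A:=(L+Q)\psi_A$ vanishes off $A$ by optimality. It is nonnegative on $A$ because $\psi_A$ attains its maximum there.

Let $A_1$ be the support of $y$. Subtract from $y$ the largest multiple of $z_{A_1}$ that leaves a nonnegative vector, and repeat with the remainder. The support shrinks at each step, so we obtain a finite sum

$$y=\sum_k\beta_kz_k,\qquad z_k:=z_{A_k},\quad\beta_k>0,\quad A_1\supset A_2\supset\cdots .$$

Evaluating $Gy$ at a vertex of the last set shows that $\sum_k\beta_k\le1$.

For $z=(z_k+z_l)/2$ we have $Gz\le\mathbf 1$ everywhere and $Gz\ge\frac12$ on the support of $z$. The form $I$ has nonnegative coefficients, so (8) gives

$$I(z_k,z_l)\le2I(z,z)\le8\Delta(z)=4\Delta(z_k)+4\Delta(z_l).$$

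Multiply by $\beta_k\beta_l$ and sum over $k,l$. □

We next attach a radius to each sample point, adapting a device from facility location (Mettu and Plaxton, 2003; Bădoiu et al., 2005).

**Definition** For $\lambda>0$ and $\nu\ge0$, put $\varrho_{ij}:=R_{x_ix_j}/\lambda$, $n_i(r):=|\{j:\varrho_{ij}\le r\}|$, and

$$r_i:=\min\{r>0:n_i(r)\,r(r+\nu)\ge1\},\qquad T:=\sum_ir_i .$$

The minimum exists by right continuity. Letting $r\uparrow r_i$ gives

$$|\{j:\varrho_{ij}<r_i\}|\;r_i(r_i+\nu)\le1.\tag{9}$$

The next lemma shows that large radii allow smooth bounded functions to fit noise.

**Lemma 3.3.** *There are a number $g\ge T/10$ and functions $h_\sigma\in[-1,1]^n$ such that*

$$\mathbb E\sum_i\sigma_ih_\sigma(x_i)\ge g/2,\qquad\mathbb E\big[\lambda\|h_\sigma\|_L^2+\nu\|h_\sigma\|_{\mathcal S}^2\big]\le g.$$

**Proof** Rescaling the weights, assume $\lambda=1$. Let $q_i:=r_i+\nu$ and $Q:=\sum_iq_i\boldsymbol e_{x_i}\boldsymbol e_{x_i}^\top$, and abbreviate $G_{x_ix_j}$ to $G_{ij}$. Define, coordinatewise,

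$$f_i:=\min(G\boldsymbol e_{x_i},q_i),\qquad h_\sigma:=\sin\Big(\sum_i\sigma_if_i\Big),\qquad g:=\sum_if_i(x_i).$$

*Smoothness.* The map $t\mapsto\min(t,q_i)$ is nondecreasing and 1-Lipschitz, and it fixes $0$. Comparing edge by edge and vertex by vertex,

$$\|f_i\|_L^2+\nu\|f_i\|_{\mathcal S}^2\le f_i^\top(L+Q)f_i\le f_i^\top(L+Q)G\boldsymbol e_{x_i}=f_i(x_i).$$

Applying the sine increases neither seminorm. Orthogonality of the signs then gives the second inequality of the lemma.

*Correlation.* At every vertex, $\sum_jf_j(v)^2\le\sum_jq_jG_{vx_j}=1$. Hence, with $b_j=f_j(x_i)\in[0,1]$,

$$\mathbb E\,\sigma_ih_\sigma(x_i)=\sin b_i\prod_{j\ne i}\cos b_j\ge b_i\prod_j(1-b_j^2/2)\ge b_i/2 .$$

Summing over $i$ gives the first inequality.

*Size of $g$.* Let $A:=\{i:G_{ii}\le q_i\}$, so that $g=\sum_{i\in A}G_{ii}+\sum_{i\notin A}q_i$. The symmetric array $\pi_{ij}:=q_iG_{ij}q_j$ has row sums $q_i$. Since $r/(r+\nu)$ is nondecreasing,

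$$T=\sum_{i,j}\pi_{ij}\frac{r_i}{q_i}\le\sum_{i,j}\pi_{ij}\frac{\max(r_i,r_j)}{\max(q_i,q_j)}.$$

We divide the pairs in the last sum into three groups.

Pairs with an index outside $A$ contribute at most $2\sum_{i\notin A}q_i$.

Next take pairs in $A$ with $\varrho_{ij}<\max(r_i,r_j)$. At the cost of a factor of two, count only those with $r_j\le r_i$. Each term equals $r_iG_{ij}q_j\le r_iq_iG_{ii}$, and by (9) there are at most $1/(r_iq_i)$ terms for each $i$. This group contributes at most $2\sum_{i\in A}G_{ii}$.

For the remaining pairs let $A_t:=\{i\in A:q_i\le t\}$. The vector $y=\sum_{i\in A_t}q_i\boldsymbol e_{x_i}$ satisfies $Gy\le GQ\mathbf 1=\mathbf 1$. By Lemma 3.2 these pairs contribute at most

$$\sum_{i,j\in A}\frac{\pi_{ij}\varrho_{ij}}{\max(q_i,q_j)}=\int_0^\infty\sum_{i,j\in A_t}\pi_{ij}\varrho_{ij}\,\frac{dt}{t^2}\le8\int_0^\infty\sum_{i\in A_t}q_iG_{ii}\,\frac{dt}{t^2}=8\sum_{i\in A}G_{ii}.$$

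Altogether $T\le10g$. □

Small radii, on the other hand, give a good clustering through the greedy rule of (Mettu and Plaxton, 2003).

**Lemma 3.4.** *Let $\varrho$ be a pseudometric on a finite set whose points carry radii $r_j>0$. There is a partition in which each cluster has a leader $i$ with two properties: the cluster contains $\{j:\varrho_{ij}\le r_i\}$, and each of its members $j$ satisfies $\varrho_{ij}\le2r_j$ and $r_i\le2r_j$.*

**Proof** Scan the points in order of nondecreasing radius. Make $j$ a leader unless an earlier leader lies within $2r_j$ of it. Then assign every point to a nearest leader.

Distinct leaders satisfy $\varrho_{ik}>2\max(r_i,r_k)$, so the triangle inequality gives the first property. Suppose that $j$ is assigned to $i$. Some leader $k$ has $r_k\le r_j$ and $\varrho_{kj}\le2r_j$, so $\varrho_{ij}\le2r_j$. If $k=i$ then $r_i\le r_j$. Otherwise $2r_i<\varrho_{ik}\le4r_j$. □

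**Theorem 3.5.** *For every connected weighted graph, every sample of vertices and all $B,s,\tau>0$, the class*

$$\mathcal K_L:=\{h\in[-B,B]^n:\|h\|_L\le s,\ \|h\|_{\mathcal S}\le\tau\}$$

*satisfies*

$$\frac{\Phi}{160}\le m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)\le\Phi,$$

*with $\Phi$ as in (6). A pair $\mathcal C,J$ whose value in (6) is at most $320\,m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)$ can be found in polynomial time.*

**Proof** The residuals of a hard clustering have coordinate sum zero, so the upper bound follows as in Theorem 3.1.

For the lower bound, scale so that $B=1$. Take any $E\ge m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)$ and set $\lambda=4E/s^2$, $\nu=4E/\tau^2$. Apply (3) to the functions of Lemma 3.3, with

$$M_\sigma^2=1+\|h_\sigma\|_L^2/s^2+\|h_\sigma\|_{\mathcal S}^2/\tau^2 .$$

Since $\mathbb EM_\sigma^2\le1+g/(4E)$, we obtain $g^2\le8E^2+2gE$. Thus $g\le4E$ and $T\le40E$.

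Now cluster the sample by Lemma 3.4. Let $T_k:=\sum_{j\in\mathcal C_k}r_j$, and let $r$ be the radius of the leader of $\mathcal C_k$. Then $m_kr(r+\nu)\ge1$ and $m_kr\le2T_k$.

- If $r\ge\nu$, put $k$ in $J$. Here $2m_kr^2\ge1$, so $\sqrt{m_k}\le\sqrt2\,m_kr\le2\sqrt2\,T_k$.
- If $r<\nu$, then $1\le2\nu m_kr\le4\nu T_k$. Hence $N-|J|\le4\nu T$.

Centroids minimize sums of squared distances, so comparison with the leaders gives $D(\mathcal C)\le2\lambda T$. The value of $\mathcal C,J$ is therefore at most

$$2\sqrt2\,T+\tau\sqrt{4\nu T}+s\sqrt{2\lambda T}\le\big(80\sqrt2+\sqrt{640}+\sqrt{320}\big)E<160E .$$

Taking $E=m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)$ proves the lower bound.

Finally let $b=\min(B,\tau/\sqrt m)$. The constants $\pm b$ lie in the class, and $b\sqrt{m/2}\le m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)\le bm$. Run the construction for $E=2^{-k}bm$ with $0\le k\le\log_2\sqrt{2m}$, and keep the best result. One of these values lies between $m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)$ and twice that number. □

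## 4 APPLICATION TO TRANSDUCTION

### 4.1 COMPLEXITY UNDER RANDOM SAMPLING

Now draw $\mathcal S$ either uniformly without replacement from $\mathcal V$, or i.i.d. from any distribution on $\mathcal V$. Let $\mu_v$ be the expected number of draws of $v$. For a clustering of the support of $\mu$, let $c(v)$ be the $\mu$-weighted centroid of the cluster of $v$, and let $m_k$ be the number of draws in $\mathcal C_k$. Define

$$\overline\Phi:=\min_{\mathcal C}\Big\{B\sum_k\mathbb E\sqrt{m_k}+s\Big(\sum_v\mu_vd^2(v,c(v))\Big)^{1/2}\Big\}.$$

In transduction, $\overline\Phi/m$ never exceeds the bound of (Lever, 2010, Corollary 4.1), by Cauchy–Schwarz. The next theorem shows that choosing the clustering before the sample is drawn costs only a constant.

**Theorem 4.1.** *For $\overline{\mathcal K}:=\{h\in[-B,B]^n:\|h\|_L\le s\}$ we have $\overline\Phi/300\le m\mathcal R_m(\overline{\mathcal K})\le\overline\Phi$.*

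**Proof** For the upper bound, use Example 1 with the centers $c(v)$ and apply Jensen's inequality.

For the lower bound let $B=1$, $E_{\mathcal S}:=m\widehat{\mathcal R}_{\mathcal S}(\overline{\mathcal K})$ and $E:=\mathbb EE_{\mathcal S}\ge\sqrt{m/2}$. Deleting a sample point lowers $E_{\mathcal S}$ by an amount in $[0,1]$, so replacing one changes it by at most $1$. Each increment of its Doob martingale therefore has conditional range at most $1$. (Without replacement, couple the continuations after two possible draws by transposing those two vertices.) Hence $\operatorname{Var}E_{\mathcal S}\le m/4$, and $\mathbb EE_{\mathcal S}^2\le\frac32E^2$.

Take $\lambda=4E/s^2$ and $\nu=0$. For each sample, Lemma 3.3 and (3) give $g^2\le8E_{\mathcal S}^2(1+g/(4E))$, and so

$$g\le2\sqrt2\,E_{\mathcal S}+2E_{\mathcal S}^2/E.$$

Thus $\mathbb Eg\le6E$ and $\mathbb ET\le60E$.

Let $\bar r_v$ be the least $r>0$ with $(1+\mu\{u:R_{uv}\le\lambda r\})r^2\ge1$. Under either sampling scheme, for $0<t<1$,

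$$\mathbb E[n_i(t\bar r_v)\mid x_i=v]\le1+\mu\{u:R_{uv}<\lambda\bar r_v\}\le\bar r_v^{-2}.$$

Markov's inequality gives $\mathbb P(r_i\le t\bar r_v\mid x_i=v)\le t^2$, so $\mathbb E[r_i\mid x_i=v]\ge\frac23\bar r_v$. Consequently $\bar T:=\sum_v\mu_v\bar r_v\le90E$.

Apply Lemma 3.4 to the support of $\mu$, with metric $R/\lambda$ and radii $\bar r_v$. A cluster of mass $a$ whose leader has radius $r$ satisfies $(1+a)r^2\ge1$. Hence

$$\mathbb E\sqrt{m_k}\le\min(a,\sqrt a)\le\frac{\sqrt2\,a}{\sqrt{1+a}}\le\sqrt2\,ar\le2\sqrt2\sum_{v\in\mathcal C_k}\mu_v\bar r_v .$$

As before, $\overline\Phi\le2\sqrt2\,\bar T+s\sqrt{2\lambda\bar T}<300E$. □

#### 4.1.1 Graph $p$-Seminorms And Classifiers Of Small Cut

For $1\le p\le2$ let $\|h\|_{\mathcal G,p}:=(\sum_ew_e|\nabla_eh|^p)^{1/p}$, and let $\mathcal K_p$ be $\mathcal K_L$ with this seminorm in place of $\|\cdot\|_L$. Lever suggests clustering in its implied metric $d_p$, which is related to the $p$-resistance of (Herbster and Lever, 2009). A sharp bound comes instead from ordinary resistance on a reweighted graph.

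Call lengths $\ell_e>0$ *admissible* if $\sum_ew_e\ell_e^p=1$. Let $L_\ell$ be the Laplacian with weights $w_e\ell_e^{p-2}$, and let $\Phi_\ell(s)$ be the corresponding value of (6). Put

$$\Lambda_p(s):=\sup_{\ell\text{ admissible}}\Phi_\ell(s),\qquad\gamma_p:=\min\big\{(p-1)^{-1/2},\sqrt{2\log2|\mathcal E|}\big\}.$$

The function $\Lambda_p$ is nondecreasing, and $\Lambda_p(ts)\le t\Lambda_p(s)$ for $t\ge1$. We combine Theorem 3.5 with the standard quadratic representation of $p$-norms (see Micchelli and Pontil, 2005) and the Rademacher projection (Maurey and Pisier, 1976).

**Theorem 4.2.** *For every connected weighted graph, every sample and every $1\le p\le2$,*

$$\frac{\Lambda_p(s)}{160}\le m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_p)\le\Lambda_p(\gamma_ps)\le\gamma_p\Lambda_p(s).$$

**Proof** Hölder's inequality gives $\|h\|_{\mathcal G,p}\le\|h\|_{L_\ell}$ for admissible $\ell$. So $\mathcal K_{L_\ell}\subseteq\mathcal K_p$, and Theorem 3.5 gives the lower bound.

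Let $h_\sigma$ maximize $\sum_i\sigma_ih(x_i)$ over $\mathcal K_p$, and put $a_i:=\mathbb E\sigma_ih_\sigma$. Then $m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_p)=\sum_ia_i(x_i)$. By Bessel's inequality, (5) holds for any centers in the convex hull of $\mathcal V$. Define

$$\beta_e:=\Big(\sum_i(\nabla_ea_i)^2\Big)^{1/2},\qquad\zeta_e:=\beta_e^{-1}\sum_i\sigma_i\nabla_ea_i,$$

with $\zeta_e=0$ if $\beta_e=0$. Then $\beta_e=\mathbb E[\zeta_e\nabla_eh_\sigma]$. For $p>1$, with conjugate exponent $p'$, Hölder's inequality and (2) give

$$\sum_ew_e\beta_e^p=\mathbb E\sum_ew_e\beta_e^{p-1}\zeta_e\nabla_eh_\sigma\le s\,\mathbb E\Big(\sum_ew_e\beta_e^p|\zeta_e|^{p'}\Big)^{1/p'}\le\gamma_ps\Big(\sum_ew_e\beta_e^p\Big)^{1/p'}.$$

The last step uses Jensen's inequality for the first term in $\gamma_p$, and $\max_e|\zeta_e|$ for the second. For $p=1$ we have directly $\sum_ew_e\beta_e\le s\,\mathbb E\max_e|\zeta_e|$. In all cases, $(\sum_ew_e\beta_e^p)^{1/p}\le\gamma_ps$.

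For $\varepsilon>0$ let $s_\varepsilon:=(\sum_ew_e(\beta_e+\varepsilon)^p)^{1/p}$. The lengths $\ell_e:=(\beta_e+\varepsilon)/s_\varepsilon$ are admissible, and

$$\sum_i\|a_i\|_{L_\ell}^2=\sum_ew_e\ell_e^{p-2}\beta_e^2\le s_\varepsilon^2 .$$

Insert (4), for any hard clustering, into $\sum_ia_i(x_i)$. Cauchy–Schwarz on each of the three terms, with (5) and the last display, gives $\sum_ia_i(x_i)\le\Phi_\ell(s_\varepsilon)\le\Lambda_p(s_\varepsilon)$. Let $\varepsilon\to0$. □

For $p>1$ this upper bound is never worse than Theorem 2.1 with $F=\frac12\|\cdot\|_{\mathcal G,p}^2$ and $\kappa=p-1$. Indeed, the metric implied by each $L_\ell$ is at most $d_p$.

We turn to Lever's binary class $\mathcal H_\phi:=\{h\in\{-1,1\}^n:h^\top Lh\le\phi\}$, taking $B=1$ and $\tau=\sqrt m$. Here our converse is restricted to bounds that grow at most linearly in $\phi$, which includes all concave bounds.

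**Corollary 4.3.** *We have $m\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\le\Lambda_1(\gamma_1\phi/2)$. Conversely, if $b(\phi)\ge m\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)$ for all $\phi>0$ and $b(\phi)/\phi$ is nonincreasing, then $b(\phi)\ge\Lambda_1(\phi/2)/1200$.*

**Proof** Binary functions satisfy $\|h\|_{\mathcal G,1}=h^\top Lh/2$, which gives the first claim.

For $k\ge0$ let $Z_k$ be the maximum of $\sum_i\sigma_ih(x_i)$ over $\mathcal H_{2^k\phi}$, and let $Y:=\sup_k2^{-k}Z_k$. Bounded differences give $\operatorname{Var}Z_k\le m$, so $\mathbb E(Z_k-\mathbb EZ_k)_+\le\sqrt m/2$. Also $\mathbb EZ_k\le2^kb(\phi)$ and $b(\phi)\ge\sqrt{m/2}$. Hence

$$\mathbb EY\le b(\phi)+\sqrt m\le(1+\sqrt2)\,b(\phi).$$

Every binary $h$ satisfies $\sum_i\sigma_ih(x_i)\le(1+2h^\top Lh/\phi)Y$. Any $h\in[-1,1]^n$ is the average of $h_\theta:=\operatorname{sgn}(h-\theta)$ over uniform $\theta\in[-1,1]$, and the average of $h_\theta^\top Lh_\theta$ is $2\|h\|_{\mathcal G,1}$. For $s=\phi/2$ it follows that $m\widehat{\mathcal R}_{\mathcal S}(\mathcal K_1)\le3\,\mathbb EY\le7.5\,b(\phi)$. Apply Theorem 4.2. □

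#### Comparison To Spectral Bounds

Let $m=k^2$ with $k\ge2$. Take an unweighted clique on $m-k$ vertices, attach $k$ pendant vertices, and sample every vertex once. Set $B=1$ and $s=\tau=\sqrt m$.

Use the clique and the $k$ singletons as clusters. Resistances in the clique equal $2/(m-k)$, so $D(\mathcal C)\le1$. Theorem 3.5 gives

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal K_L)\le3m^{-1/2}.$$

Now drop the pointwise constraint. The function equal to $\sigma_i\sqrt{m/k}$ on the pendant vertices and zero elsewhere becomes feasible, so the complexity is at least $m^{-1/4}$. Every bound that remains valid for this larger class is therefore at least $m^{-1/4}$. This includes the eigenvalue bounds. It also includes Theorem 2.1, which is the case $J=\emptyset$ of (6).

This is the largest possible order of loss for Theorem 2.1 on these Laplacian classes. When $\tau=B\sqrt m$, the first two terms of (6) sum to at least $B\max(N,\sqrt m)\ge B\sqrt{mN}/m^{1/4}$.

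#### Comparison To $p$-Resistance And VC Bounds

Sample the $m=k^2$ leaves of an unweighted star, and allow $k$ cut edges, so that $\phi=4k$. For $p=1$ the reweighted edge $e$ has resistance $\ell_e$. A single cluster then has $D(\mathcal C)\le\sum_e\ell_e=1$, and Corollary 4.3 gives

$$\widehat{\mathcal R}_{\mathcal S}(\mathcal H_\phi)\le\big(1+2\sqrt{2\log2m}\big)m^{-1/2}.$$

This single-cluster case resembles the estimates used for denoising in (Hütter and Rigollet, 2016).

For any $p\in(1,2]$, distinct leaves are at $d_p$-distance at least $1$. Any $N$ clusters therefore have squared distances summing to at least $(m-N)/4$, while $s\ge2\sqrt k$. Even with $\sum_j\sqrt{m_j}$ in place of $\sqrt{mN}$, Theorem 2.1 gives no better than $(N+\sqrt{k(m-N)})/m\ge m^{-1/4}$. The VC dimension is at least $k$, so the route through (Kleinberg et al., 2004) is also limited to order $m^{-1/4}$.

### 4.2 TRANSDUCTIVE RISK

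Let $\mathcal S$ be drawn uniformly without replacement, leaving a test set $\mathcal T$ of size $u=n-m\ge m$. Consider a loss that is $K$-Lipschitz in the prediction and takes values in $[0,C]$. By (Pelckmans and Suykens, 2007), as stated in (Lever, 2010, Theorem 4.3), with probability at least $1-\delta$,

$$\sup_{h\in\overline{\mathcal K}}\big(\mathrm{risk}_{\mathcal T}(h)-\widehat{\mathrm{risk}}_{\mathcal S}(h)\big)\le\frac nu\Big(2K\mathcal R_m(\overline{\mathcal K})+C\sqrt{\frac{\log(1/\delta)}{2m}}\Big).\tag{10}$$

**Corollary 4.4.** *Inequality (10) holds with $\overline\Phi/m$ in place of $\mathcal R_m(\overline{\mathcal K})$. Conversely, for $B=1$ and the loss $(1-yh(x))/2$, every connected graph has a binary labeling for which the left side of (10) has expectation at least $\overline\Phi/(600m)$.*

**Proof** The first claim follows from Theorem 4.1. For the second, draw the labels independently and uniformly. Moving the expectation over test labels inside the supremum leaves $\frac12\mathcal R_m(\overline{\mathcal K})\ge\overline\Phi/(600m)$. Some labeling does at least as well as this average. □

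## 5 APPLICATION TO SEMI-SUPERVISED LEARNING

The semi-supervised risk bound of (Lever, 2010, Theorem 5.1) has two complexity terms. One is the transductive complexity of a data-dependent class. The other is the empirical complexity of a fixed class on all $n$ instances. Both are estimated there through Theorem 2.1.

Theorem 3.1 bounds them by $\mathbb E_{\mathcal S}\Gamma/m$ and $\Gamma/n$ respectively, each computed with its own regularizer and sample. By Example 1 and Jensen's inequality, neither estimate is larger than the original. By Example 2, for kernel regularizers they also benefit from data lying near a low-dimensional subspace, which a hard clustering can miss.
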